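# An Optimization Theory of Contrastive Pre-training in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-minimizers of the CLIP loss are approximately sufficient statistics, and deep networks can represent them on hierarchical data by imitating belief propagation. Neither fact says whether gradient training finds them. This paper proves that it does, for tree-structured encoders with stochastic discrete hidden states and label-free regularization. The data follow a joint generative hierarchical model of any depth, with a different unknown nonsingular transition matrix on every edge. We show that at *every* approximate second-order stationary point, both encoders are approximately sufficient and every hidden state encodes its belief propagation message. Hence noisy stochastic gradient descent, run on all layers at once from any initialization, learns sufficient encoders in polynomial time. For binary latent states, one CLIP loss on whole inputs is enough, provided the network has weak skip connections. For larger alphabets, the same holds at high temperature, or at ordinary temperature with an inverse-polynomial rate of random cropping.

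## 1 Introduction

Contrastive pre-training [Rad+21] fits an image encoder and a text encoder so that matched pairs score higher than mismatched ones. Oko, Lin, Cai and Mei [OLCM25] explained why the resulting encoders are useful. They showed that near-minimizers of the CLIP loss are *approximate sufficient statistics*, and that sufficiency controls the error of zero-shot classification, conditional diffusion models and vision-language models. They also introduced the *Joint Generative Hierarchical Model* (JGHM), in which a small transformer attains near-minimal loss by emulating belief propagation (BP).

These guarantees concern an empirical risk minimizer, and the loss is not convex. Their experiments suggest that the distinction matters:

- *Standard training* on the CLIP loss stalls at a positive excess risk.
- *Guided training* nearly removes the excess risk, but it supervises each layer with the true BP messages, which a learner does not have.

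This leaves two questions, the second of which is raised in [OLCM25].

1. *Can gradient training reach sufficient encoders in polynomial time without guidance?* The network has depth logarithmic in the input dimension, and its only signal is whether an image matches a text. A lower layer gains nothing from extracting information that the upper layers ignore, and the upper layers cannot use information that has not been extracted.
2. *Must a trained encoder compute belief propagation?* An approximation theorem shows only that some choice of weights does.

We answer both questions affirmatively for the encoders defined in Section 3. The main result, in Section 4, is that **every approximate second-order stationary point is approximately sufficient at every node**. It concerns the whole landscape, so it needs no layerwise schedule and no special initialization. Its proof uses two principles. First, a hidden state that discards information correlated with the training residual creates a direction of negative curvature. Second, in a binary hierarchy, **a network whose hidden states discard nothing about its own residual discards nothing about any latent variable**.

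## 2 Related literature

**Theory of contrastive learning.** The sufficiency framework is due to [OLCM25] and was extended in [LM25]. Both works, like the analysis of U-Nets in [Mei24], assume that the empirical risk is minimized. Empirical evidence that trained transformers implement BP appears in [GMMS24].

**Learning hierarchical models.** Nonsingular latent trees can be learned in polynomial time by spectral methods [MR06], so the issue here is what gradient training achieves. The guarantees in [MS18], in [RDKL26] for the Random Hierarchy Model, and in [Dan26] for label hierarchies train one layer at a time. The theorem in [KFW26] concerns level-by-level clustering, and that paper studies end-to-end training experimentally. Allen-Zhu and Li [AL23] train all layers together on hierarchical polynomial targets, following the trajectory from a prescribed initialization. Our setting has noisy latent variables, logarithmic depth and arbitrary initialization.

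**Benign landscapes.** Spare capacity [HV17] and skip connections to the output [NMH19] are known to remove bad minima or valleys. Such statements need not give efficient training: tree tensor networks have a benign landscape and yet contain hard targets [FWBH26]. We prove a quantitative strict-saddle property, to which the convergence theorem of [JNGKJ21] applies.

**Ingredients from other work.** The instability of a soft cluster with large internal variance underlies deterministic annealing [Ros98], and Lemma 5 adapts it to deep networks. We also use load balancing [Sha+17], a logarithmic barrier for softmax tables [AKLM21], and score-function gradients [Wil92]. Cropping acts as a weak form of deep supervision [LXGZT15]. The hypothesis of Proposition 1 is a local relative of multicalibration [HKRR18].

## 3 Contrastive pre-training of hierarchical encoders

**The data model.** There is an image tree and a text tree. All leaves have depth $L\ge1$, and each internal node has between $2$ and $m$ children. The total number of leaves is $d$, so $2^L\le d$. Each node $v$ has a state $\sigma_v\in[S]$, and the two roots share a state $\sigma$. Given its parent's state $s$, a node $v$ draws its state from row $s$ of a stochastic matrix $\psi_v$, independently of its siblings. The image $x$ and the text $y$ are the leaf states of the two trees, and $x_v$ denotes the leaf states below $v$. The trees are known and the probabilities are not.

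**Assumption 1** (Bounded, nonsingular transitions). *For some $\beta>0$, every probability $\mathbb P(\sigma=s)$, every entry of every $\psi_v$, and every $|\det\psi_v|$ is at least $\beta$.*

This is the JGHM of [OLCM25], with nonsingularity added and without tying matrices within a level. Throughout, $C$ denotes a constant depending only on $(S,m,\beta)$, and $O(\cdot)$ hides such constants. We write $\operatorname{avg}$ for a uniform average.

**The network architecture.** Each node carries a code $q_v$. At a leaf, $q_v=\sigma_v$. An internal node reads the tuple $i_v\in\mathcal I_v$ of its children's codes and samples $q_v\in[Q]$ from a trainable table
$$\kappa_v(\cdot\mid i_v)=\operatorname{softmax}\big(\theta_v(i_v,\cdot)\big).$$
We write $t_v(i,q)=Q\,\kappa_v(q\mid i)$. The encoder outputs are the image root code $a$ and the text root code $a'$.

There is one main head, and one side head for each image node $v$ and text node $w$:
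$$\mathsf S_0=A\tanh H_0(a,a'),\qquad \mathsf S_{vw}=\tanh H_{vw}(q_v,q_w).$$
The tables $H_0,H_{vw}$ are trainable, and $A$ is an inverse temperature. There are $N\le d^2$ side heads. Each head is a bilinear form in one-hot codes.

**The training objective.** Draw $K$ independent pairs and encode each image and each text once. Let $\mathsf S^{jk}$ be the score of image $j$ and text $k$. The CLIP risk is $\mathsf R_K(\mathsf S)=\mathbb E\,\ell(\mathsf S)$, where
$$\ell(\mathsf S)=-\log\frac{e^{\mathsf S^{11}}}{\sum_j e^{\mathsf S^{1j}}}-\log\frac{e^{\mathsf S^{11}}}{\sum_j e^{\mathsf S^{j1}}}.$$
It is minimized by $\mathsf S_\star=\log\rho(x,y)$, where $\rho$ denotes the ratio of a joint law to the product of its marginals [OLV18]. Assumption 1 gives $|\mathsf S_\star|\le A_0/2$ for $A_0:=2m\log(1/\beta)$.

The side heads enter with a small weight $\eta$, in one of two ways:
$$\mathcal L_{\rm skip}=\mathsf R_K\big(\mathsf S_0+\eta\operatorname{avg}_{v,w}\mathsf S_{vw}\big),\qquad 
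\mathcal L_{\rm crop}=(1-\eta)\mathsf R_K(\mathsf S_0)+\eta\operatorname{avg}_{v,w}\mathsf R_K(\mathsf S_{vw}).$$
The first is a single CLIP loss on whole inputs, for a network with skip connections. In the second, a batch is cropped with probability $\eta$ to a random image patch and a random text span.

With $\phi(t)=t^2/2-\log t$, the objective is
$$F=\mathcal L+\sum_{v\text{ internal}}\Big[\frac{\Lambda Q}{2}\sum_q\mathbb P(q_v=q)^2+\tau\operatorname{avg}_{i,q}\phi\big(t_v(i,q)\big)\Big]+\frac\lambda2\sum_{\text{heads }H}\operatorname{avg}H^2. \tag{1}$$
The three penalties balance code usage, keep the tables soft, and decay the head weights. None of them uses latent states or the pairing of images with texts.

## 4 Stationary points of contrastive pre-training

### 4.1 Stationary points as sufficient statistics

Following [OLCM25], the sufficiency of the image encoder is $\operatorname{Suff}(a)=I(x;y)-I(a;y)$, and $\operatorname{Suff}(a')$ is defined symmetrically. The BP message at $v$ is the posterior $\mathbb P(\sigma_v\mid x_v)$.

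**Definition 1** (Approximate stationarity). *A parameter is $\zeta$-stationary if $\|\nabla F\|_2\le\zeta$ and $\nabla^2F\succeq-\zeta I$.*

**Theorem 1** (Stationary points are sufficient and compute BP). *Suppose Assumption 1 holds and $\varepsilon\in(0,1/2)$. Consider any of the following regimes.*

| | Loss | States | Inverse temperature | Batch size |
|---|---|---|---|---|
| (a) | $\mathcal L_{\rm skip}$ | $S=2$ | $A=A_0$ | $K\ge(d/\varepsilon)^C$ |
| (b) | $\mathcal L_{\rm skip}$ | any $S$ | $0<A\le(\varepsilon/d)^C$ | $K\ge(d/\varepsilon)^C$ |
| (c) | $\mathcal L_{\rm crop}$ | any $S$ | $A=A_0$ | any $K\ge2$ |

*Choose the hyperparameters as in (4) below, so that $Q,\Lambda,\tau^{-1},\lambda^{-1},\eta^{-1},\zeta^{-1}\le(dK/\varepsilon)^C$. Then every $\zeta$-stationary point satisfies, at every node $v$ of both trees,*
$$\mathbb E\,\mathsf D_{\rm KL}\big(\mathbb P(\sigma_v\mid x_v)\,\big\|\,\mathbb P(\sigma_v\mid q_v)\big)\le\varepsilon. \tag{2}$$
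*In particular, $\operatorname{Suff}(a)\le\varepsilon$ and $\operatorname{Suff}(a')\le\varepsilon$. In regimes (a) and (c), moreover,*
$$\mathsf R_K(\mathsf S_0)-\mathsf R_K(\mathsf S_\star)\le\varepsilon. \tag{3}$$

The proof is in Appendix A. Inequality (2) says that a linear probe on the one-hot code at any node recovers its BP message. In regime (b), the bound (3) holds after refitting the score table on the frozen root codes, which is a convex problem.

The theorem has no condition on the reconstruction or Kesten–Stigum thresholds, and $\varepsilon$ may be any inverse polynomial in $d$. Its conclusions are the quantities in which the downstream bounds of [OLCM25, Section 3.2] are stated.

**Proof strategy of Theorem 1.** Fix a node $v$.

1. Load balancing makes all codes at $v$ about equally frequent.
2. By the Markov property of the tree, the effect of a code on the loss is summarized by a vector of bounded dimension. Many codes are therefore nearly interchangeable, and inputs can be moved between them at little second-order cost.
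3. Suppose a code merges inputs with different conditional residuals. Moving inputs toward or away from it, while adjusting its side head, then gives negative curvature. So at a stationary point, $q_v$ retains what $i_v$ knows about the residual.

In regimes (b) and (c), the residual is essentially a centered text token, and nonsingularity finishes the proof. Regime (a) is harder. There the main head explains away part of the signal, and the residual depends on the whole trained network. The following result shows that enough signal still reaches every node.

**Proposition 1** (Local calibration implies sufficiency). *Suppose Assumption 1 holds with states $\{0,1\}$. Consider any tree encoder with finite code alphabets, deterministic or random, and let $R_0=\sigma-\mathbb E[\sigma\mid a]$. If*
$$\mathbb E\big|\mathbb E[R_0\mid i_v,q_v]-\mathbb E[R_0\mid q_v]\big|\le\xi\quad\text{at every internal node }v,$$
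*then $\mathbb E\big|\mathbb E[\sigma_v\mid i_v]-\mathbb E[\sigma_v\mid q_v]\big|\le d^{C}\xi$ at every internal node $v$.*

The proof, in Appendix B, runs from the root to the leaves and loses only a constant factor per level.

### 4.2 Polynomial-time training

Noisy SGD updates all parameters at each step. It uses an unbiased gradient estimate from one fresh batch and adds isotropic Gaussian noise.

**Corollary 1** (End-to-end training). *In the setting of Theorem 1, start from any parameter whose entries are bounded by $r$. With a suitable step size and noise level, noisy SGD visits a point satisfying the conclusions of Theorem 1 within $\operatorname{poly}(d,K,1/\varepsilon,r,\log(1/\delta))$ steps, with probability at least $1-\delta$.*

The side heads cannot be removed.

**Proposition 2** (A spurious minimum). *If $\eta=0$ and $\tau>0$, the zero parameter is a local minimum of $F$. At this point the root codes are independent of the data.*

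Both statements are proved in Appendix C.

**Remark 1** (Scope). We do not settle the case of $\mathcal L_{\rm skip}$ with $S\ge3$ at ordinary temperature. There the scalar recursion in Appendix B becomes an average of nonsingular matrices, which might be singular. The encoders use lookup tables, so the theorem does not cover transformers. Our exponents are large. The sample size is polynomial in $d$, which is more than [OLCM25] needs for exact risk minimization with tied transitions.

## 5 Conclusion

Approximate sufficiency describes what contrastive training reaches, as well as what minimizes its loss. For the networks studied here, weak skip connections or rare crops make every second-order stationary point sufficient, and the hidden states then hold BP messages without having been shown them. The next steps are the remaining case in Remark 1 and an analogue for attention layers with continuous hidden states.

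## Appendix A. Proof of Theorem 1

### A.1 Hyperparameters and basic facts

Let $B=2\log K+4(A_0+1)$, $\Gamma=2^L(KB+1)$ and $n=S^2+S$. Choose sufficiently large constants $C_1,C_2,C_3$, in this order, and set
$$\varepsilon_0=(\varepsilon/d)^{C_1},\quad \lambda=\varepsilon_0^2,\quad \eta=\frac{\lambda^2}{K},\quad \Lambda=2\Gamma,\quad \tau=\Big(\frac{\varepsilon_0\eta^2}{\Gamma}\Big)^{n+1},\quad Q=\lceil\tau^{-C_2}\rceil,\quad \zeta=Q^{-C_3}. \tag{4}$$
In regimes (a) and (b) we have $K\ge\varepsilon_0^{-4}$, and in (b) also $A\le\varepsilon_0$. The constants $C$ below do not depend on $C_1,C_2,C_3$.

Fix a $\zeta$-stationary point. We treat the image tree, and the text tree is symmetric. Put $\pi_v=\mathbb P(\sigma_v=\cdot\mid i_v)$ and $\bar\pi_v=\mathbb P(\sigma_v=\cdot\mid q_v)$. For an internal node $v$ we use four facts.

- **(M1)** Given $i_v$, the code $q_v$ is independent of the collection of all states and all codes other than those at $v$ and its ancestors.
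- **(M2)** Given $(\sigma_v,q_v)$, the variables strictly below $v$ are independent of those outside the subtree of $v$, including the text.
- **(M3)** Changing $\sigma_v$ changes the likelihood of one child's subtree by a factor at most $1/\beta$, and that of $x_v$ by at most $\beta^{-m}$. So $\rho\in[\beta^m,\beta^{-m}]$ for $(x,y)$, and for any pair of an image code and a text code.
- **(M4)** For any function $e\ge0$, we have $\mathbb E[e(a)\mid i_v,q_v]\le\beta^{-2}\,\mathbb E[e(a)\mid q_v]$.

Fact (M4) is trivial at the root. Elsewhere, both sides are averages over $s$ of $\mathbb E[e(a)\mid\sigma_v=s,q_v]$. Each of these averages the same quantities $\mathbb E[e(a)\mid\sigma_{\operatorname{pa}(v)}=s',q_v]$, with weights at least $\beta^2$.

All scores are bounded by $A_0+1$, so $0\le\ell\le B$. Let $p_j$ and $p'_j$ be the softmax weights of $(\mathsf S^{1j})_j$ and $(\mathsf S^{j1})_j$. They are at most $C/K$. The derivative of $\ell$ in a direction $h$ is
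$$\ell'[h]=\sum_j(p_j-\mathbf 1_{j=1})h^{1j}+\sum_j(p'_j-\mathbf 1_{j=1})h^{j1}, \tag{5}$$
and the second derivative lies in $[0,2\|h\|_\infty^2]$.

Let $\omega$ collect all states and codes of one pair, and let $\mu$ be its law. This law is linear in each table $\kappa_v$. Let $\ell_{\rm tot}\in[0,B]$ be the batch loss whose mean is $\mathcal L$. Define
$$\gamma(\omega)=\sum_{k=1}^K\mathbb E[\ell_{\rm tot}\mid\omega_k=\omega],\qquad b_u(q)=\Lambda\big(Q\,\mathbb P(q_u=q)-1\big),$$
$$c(i,q)=\mathbb E\Big[\gamma+\sum_{u\text{ internal}}b_u(q_u)\,\Big|\,i_v=i,\ q_v=q\Big],\qquad \nu_i=|\mathcal I_v|\,\mathbb P(i_v=i).$$
We omit the index $v$ from $t$, $\kappa$, $c$ and $\nu$. Put $M(i,q)=\nu_ic(i,q)+\tau\phi'(t(i,q))$ and $\bar M_i=\operatorname{avg}_qt(i,q)M(i,q)$. Differentiating (1) gives
$$\frac{\partial F}{\partial\theta_v(i,q)}=\frac{t(i,q)}{Q|\mathcal I_v|}\big(M(i,q)-\bar M_i\big). \tag{6}$$

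### A.2 First-order consequences

**Lemma 1** (Balanced codes). *At every internal node,*

1. $|M(i,q)-\bar M_i|\le Q^{-2}$;
2. $\frac12\le Q\,\mathbb P(q_v=q)\le\frac32$ *and* $1/C\le\nu_i\le C$;
3. $1/T\le t(i,q)\le T$, *where* $T=C\Gamma/\tau$.

*Moreover, every side head satisfies $\|H_{vw}\|_\infty\le C\eta/\lambda$.*

*Proof.* Since $\phi'(t)=t-1/t$, we have
$$t(M-\bar M_i)=t\,(\nu_ic+\tau t-\bar M_i)-\tau,$$
and the bracket is at most $Q^C$ in absolute value. By (6), the left side is at most $Q^{m+1}\zeta\le\tau/2$ in absolute value. Hence $t\ge\tau/(2Q^C)$, and dividing by $t$ proves part 1.

Write $\operatorname{osc}$ for maximum minus minimum. Let $E_v=KB+\sum_u\operatorname{osc}b_u$, where $u$ ranges over the strict ancestors of $v$. By (M1), the function $q\mapsto c(i,q)-b_v(q)$ has oscillation at most $E_v$.

Suppose $b_v(q)-b_v(q')>E_v$. Then $c(i,q)\ge c(i,q')$ for all $i$. Part 1 and $\phi''\ge1$ give $t(i,q)\le t(i,q')+2/(\tau Q^2)$. Averaging over the law of $i_v$ gives $b_v(q)-b_v(q')\le2\Lambda/(\tau Q^2)\le1$, which contradicts $E_v>1$.

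Thus $\operatorname{osc}b_v\le E_v$. Induction from the root gives $E_v\le2^{\operatorname{depth}(v)}KB\le\Gamma/2$. Since $b_v$ has uniform average zero, $|b_v|\le\Gamma/2$, which is the first claim of part 2. By (M3), $\mathbb P(i_v=i)$ is within a constant factor of the product of the children's marginals. This gives the second claim.

Each row of $t$ has average $1$, and $\phi'(1)=0$. Also $\operatorname{osc}c(i,\cdot)\le2E_v\le\Gamma$. Part 1 therefore gives $\tau|\phi'(t)|\le C\Gamma$, which is part 3.

Finally, let $Q_v,Q_w$ be the two alphabet sizes of a side head. By (5), (M3) and part 2,
$$|\partial\mathcal L/\partial H_{vw}(q,q')|\le C\eta\,\mathbb P(q_v=q)\,\mathbb P(q_w=q')\le C\eta/(Q_vQ_w).$$
The derivative of the weight decay is $\lambda H_{vw}(q,q')/(Q_vQ_w)$, and the sum of the two is at most $\zeta$ in absolute value. ∎

**Lemma 2** (The main head). *In regimes (a) and (c), $\mathsf R_K(\mathsf S_0)\le\mathsf R_K(\log\rho(a,a'))+C\lambda$.*

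*Proof.* The loss $\mathcal L$ is convex in the table $\mathsf S_0$. Let $G$ be its gradient. Stationarity gives, entry by entry,
$$\big|A\operatorname{sech}^2(H_0)\,G+\lambda H_0/Q^2\big|\le\zeta<\lambda/Q^2.$$
Where $|H_0|\le1$, this gives $|G|\le C\lambda/Q^2$. Where $|H_0|>1$, the sign of $G$ is opposite to that of $H_0$. So is the sign of $\log\rho-\mathsf S_0$, because $|\mathsf S_0|>A_0/2\ge|\log\rho|$.

Hence $\langle G,\log\rho-\mathsf S_0\rangle\ge-C\lambda$. Convexity finishes the proof, since the skip term changes $\mathsf R_K$ by at most $4\eta$. ∎

### A.3 The residual seen by a side head

Let $h=h(q_u,q_w)$ be a function of an image code and a text code. Split (5) as $\ell'[h]=\sum_kJ_k$, where $J_k$ contains the terms in which $h$ is evaluated at image $k$. Put
$$\bar J(\omega)=\sum_k\mathbb E[J_k\mid\omega_k=\omega].$$
In regimes (a) and (b), the softmax weights may be those of $\mathsf S_0$ or those of the full score. In regime (c), they are those of $\mathsf S_{uw}$.

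Let $\rho_0=\rho(a,a')$ in regime (a), and $\rho_0=1$ otherwise. A tilde marks an independent text, and $\tilde{\mathbb E}$ averages over it.

**Lemma 3** (Linearization). *There are a number $c_K\in[1,2]$ and a function $e(a)\ge\varepsilon_0$ with $\mathbb E\,e(a)\le C\varepsilon_0$ such that, for every $h$,*
$$\bar J=-c_K\Big(h(q_u,q_w)-\tilde{\mathbb E}\big[\rho_0(a,\tilde a')\,h(q_u,\tilde q_w)\big]\Big)+O\big(\|h\|_\infty e(a)\big).$$

*Proof.* In regime (c), Lemma 1 gives $p_j,p_j'=(1+O(\eta/\lambda))/K$. Substituting in (5) proves the claim with $c_K=2(1-1/K)$ and $e=\varepsilon_0$.

In the other regimes, the skip term changes the weights by a factor $1+O(\eta)$, so it suffices to use $\mathsf S_0$. Let $\rho_1$ be $e^{\mathsf S_0}$ divided by its mean over an independent text. Let $\rho_2$ be $e^{\mathsf S_0}$ divided by its mean over an independent image.

Condition on the at most two pairs appearing in the numerator of a softmax weight and on pair $1$. The denominator, divided by $K$, is then within $O(K^{-1/2})$ of the corresponding mean in $L^1$. It is also bounded below. Since $p_1,p_1'=O(1/K)$, we get
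$$\bar J=-2h(q_u,q_w)+\tilde{\mathbb E}\big[(\rho_1+\rho_2)(a,\tilde a')\,h(q_u,\tilde q_w)\big]+O\big(\|h\|_\infty K^{-1/2}\big).$$
Take $c_K=2$ and $e(a)=\varepsilon_0+\tilde{\mathbb E}\big[|\rho_1-\rho_0|+|\rho_2-\rho_0|\big]$.

In regime (b), $\rho_1,\rho_2=1+O(A)$, so $e\le C\varepsilon_0$. In regime (a), the same concentration gives
$$\mathsf R_K(\mathsf S_0)-\mathsf R_K(\log\rho_0)=\mathbb E\log\frac{\rho_0}{\rho_1}+\mathbb E\log\frac{\rho_0}{\rho_2}+O(K^{-1/2}).$$
Both expectations are KL divergences. Lemma 2 and Pinsker's inequality yield $\mathbb E\,e(a)\le\varepsilon_0+C(\lambda+K^{-1/2})^{1/2}\le C\varepsilon_0$. ∎

### A.4 The tables are soft

**Lemma 4** (Softness). *At every internal node, $\tau\operatorname{avg}_{i,q}\big(1+t(i,q)^2\big)\le C\varepsilon_0\eta^2/\lambda$.*

*Proof.* **Step 1: the cost has approximately bounded rank.** We claim that
$$c(i,q)=c_0(i)+\langle U(i),W(q)\rangle+O\Big(\frac{\eta^2}{\lambda}\,\mathbb E[e(a)\mid q_v=q]\Big), \tag{7}$$
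where $U(i),W(q)\in\mathbb R^n$, $\|U\|_1\le C$ and $\|W\|_\infty\le C\Gamma$.

Three kinds of terms occur in $\gamma+\sum_ub_u$.

- A term not involving the codes at $v$ or its ancestors contributes to $c_0(i)$, by (M1).
- A function of $q_v$ and of variables outside the subtree contributes $\sum_s\pi_v(s)W_s(q)$, by (M2).
- A term $\mathbb P(\sigma=s\mid a)\,g(q_u)$, with $u$ strictly below $v$, contributes
$$\sum_{s'}\mathbb E\big[\mathbf 1_{\sigma_v=s'}\,g(q_u)\mid i_v=i\big]\cdot\mathbb E\big[\mathbb P(\sigma=s\mid a)\mid\sigma_v=s',q_v=q\big],$$
by (M1) and (M2). The second factor does not depend on $u$ or $g$.

The second kind uses $S$ coordinates in total, and the third uses $S^2$.

The terms $b_u$ are of the first two kinds. Those at $v$ and its ancestors sum to at most $\Gamma$ in absolute value. In regime (c), $\gamma$ is a sum of functions of one image code and one text code. These are also of the first two kinds, so (7) holds without error.

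In regimes (a) and (b), the skip term is $O(\eta^2/\lambda)$ by Lemma 1. Hence
$$\ell_{\rm tot}=\ell(\mathsf S_0)+\eta\operatorname{avg}_{u,w}\ell'[\mathsf S_{uw}]+O(\eta^4/\lambda^2).$$
The term $\ell(\mathsf S_0)$, and each $J_k$ with $k\ne j$, depends on pair $j$ only through its image root code and its text. These terms contribute to $\gamma$ a function of the second kind, bounded by $C\Gamma$. The rest of $\gamma$ is
$$\eta\operatorname{avg}_{u,w}\bar J+O(K\eta^4/\lambda^2),\qquad\text{where }K\eta^4/\lambda^2\le\varepsilon_0\eta^2/\lambda.$$

Apply Lemma 3 with $h=\mathsf S_{uw}$. Since $\rho(a,a')=\sum_s\mathbb P(s\mid a)\,\mathbb P(a'\mid s)/\mathbb P(a')$, for either choice of $\rho_0$ we have
$$\tilde{\mathbb E}[\rho_0h]=\sum_s\mathbb P(s\mid a)\,g_s(q_u)\quad\text{with }|g_s|\le\|h\|_\infty.$$
So all the main terms are of the three kinds. Fact (M4) bounds the conditional expectation of the error. This proves (7).

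**Step 2: compare with an averaged table.** Let $\delta_0=\varepsilon_0\eta^2=\Gamma\tau^{1/(n+1)}$. Partition the codes into cells according to which cube of side $\delta_0$ contains $W(q)$. There are $Z\le C\tau^{-n/(n+1)}$ cells. Let $t'(i,q)$ be the average of $t(i,\cdot)$ over the cell of $q$.

By Lemma 1, $\operatorname{avg}_it(i,q)\le CQ\,\mathbb P(q_v=q)\le C$, and the same holds for $t'$. For each row and cell, $t'\cdot|\text{cell}|/Q\le1$. Therefore $\operatorname{avg}t'^2\le CZ$. Since also $t'\ge1/T$,
$$\tau\operatorname{avg}\phi(t')\le\tau(CZ+\log T)\le C\delta_0.$$

The difference $t'-t$ sums to zero on each cell of each row. Convexity of $\phi$, Lemma 1 and (7) now give
$$\tau\operatorname{avg}\big[\phi(t)-\phi(t')\big]\le\tau\operatorname{avg}\big[\phi'(t)(t-t')\big]\le\operatorname{avg}\big[\nu_ic\,(t'-t)\big]+2Q^{-2}\le C\delta_0+C\frac{\eta^2}{\lambda}\mathbb E\,e(a).$$
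The lemma follows from $\phi(t)\ge t^2/4$. ∎

### A.5 Discarded information creates negative curvature

**Lemma 5** (Splitting a code). *Let $v$ be an internal image node, $w$ a text node, and $f$ a function with $|f|\le1$. Put*
$$R=f(q_w)-\tilde{\mathbb E}\big[\rho_0(a,\tilde a')f(\tilde q_w)\big],\qquad \Delta(i_v,q_v)=\mathbb E[R\mid i_v,q_v]-\mathbb E[R\mid q_v].$$
*Then $\mathbb E\Delta^2\le CN\sqrt{\varepsilon_0}$.*

*Proof.* Fix a code $q$. Let $V(q)=\mathbb E[\Delta^2\mid q_v=q]$ and $g(i)=\Delta(i,q)/4$. Then $|g|\le1$ and $\mathbb E[g(i_v)\mid q_v=q]=0$. Consider the perturbation
$$\theta_v(\cdot,q)\mapsto\theta_v(\cdot,q)+\alpha_1g,\qquad H_{vw}(q,\cdot)\mapsto H_{vw}(q,\cdot)+\alpha_2f.$$
Let $F_{11},F_{12},F_{22}$ be the second derivatives at $\alpha=0$. Stationarity implies
$$F_{12}^2\le(F_{11}+\zeta Q^m)(F_{22}+\zeta Q^m), \tag{8}$$
with both factors nonnegative. Dots below denote derivatives in $\alpha_1$.

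**The term $F_{11}$.** Direct calculation gives
$$\dot\kappa(q'\mid i)=g(i)\,\kappa(q'\mid i)\big(\mathbf 1_{q'=q}-\kappa(q\mid i)\big),\qquad \ddot\kappa(q'\mid i)=g(i)\big(1-2\kappa(q\mid i)\big)\dot\kappa(q'\mid i).$$
In particular, $\|\dot\mu\|_1\le2\,\mathbb P(q_v=q)\le3/Q$. There are four contributions to $F_{11}$.

- The acceleration $\ddot\kappa$ contributes $\sum_ig(i)^2(1-2\kappa(q\mid i))\,\partial F/\partial\theta_v(i,q)\le Q^m\zeta$.
- The loss contributes at most $K^2B\|\dot\mu\|_1^2$, because it is the integral of $\ell_{\rm tot}$ against $\mu^{\otimes K}$.
- The load penalty at $u$ contributes $\Lambda Q\sum_{q'}\dot{\mathbb P}(q_u=q')^2$. At a strict ancestor, $|\dot{\mathbb P}(q_u=q')|\le(T/Q)\|\dot\mu\|_1\le3T/Q^2$. The same bound holds at $u=v$, because $g$ is centered. Other nodes are unaffected. The total is at most $9L\Lambda T^2/Q^2$.
- Since $t^2\phi''(t)=1+t^2$, the softness penalty contributes at most $(\tau/Q)\operatorname{avg}_i(1+t(i,q)^2)+2\tau T^4/Q^2$.

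The numerators of the terms of order $Q^{-2}$ are at most $\tau^{-C}$. So for large $C_2$ and $C_3$,
$$F_{11}+\zeta Q^m\le Q^{-1}\big[\tau\operatorname{avg}_i(1+t(i,q)^2)+\varepsilon_0\eta^2\big].$$

**The term $F_{22}$.** Weight decay contributes at most $\lambda/Q$. The batch loss has second derivative $O(\eta)$ in $\alpha_2$. It depends on $\alpha_2$ only if some image has $q_v=q$, an event of probability at most $2K/Q$. Hence $F_{22}+\zeta Q^m\le C\lambda/Q$.

**The term $F_{12}$.** In all three regimes, $\partial_{\alpha_2}\mathcal L=(\eta/N)\,\mathbb E\sum_kJ_k$ for
$$h=\mathbf 1_{q_v=q}\,f(q_w)\operatorname{sech}^2H_{vw}(q,q_w).$$
By Lemma 1, $\operatorname{sech}^2H_{vw}=1+O(\varepsilon_0)$.

Now differentiate the law of the batch in $\alpha_1$. Each $J_k$ vanishes unless image $k$ has code $q$ at $v$. So differentiating the law of a pair other than $k$ contributes $O(K^2/Q^2)$ in total. The remaining terms equal
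$$\int\bar J\,d\dot\mu=\mathbb P(q_v=q)\;\mathbb E\big[g(i_v)(1-\kappa(q\mid i_v))\,\bar J\mid q_v=q\big].$$
We have $\kappa\le T/Q$, $|\bar J|\le C$ and $\mathbb E[gR\mid q_v=q]=V(q)/4$. Lemma 3 therefore gives
$$|F_{12}|\ge\frac{\eta}{NQ}\Big(\frac{V(q)}8-C\,\mathbb E[e(a)\mid q_v=q]\Big).$$

**Conclusion.** Substituting the three bounds in (8),
$$V(q)\le C\,\mathbb E[e(a)\mid q_v=q]+\frac{CN\sqrt\lambda}{\eta}\big[\tau\operatorname{avg}_i(1+t(i,q)^2)+\varepsilon_0\eta^2\big]^{1/2}.$$
Average over $q$, using $\mathbb P(q_v=q)\le2/Q$, Jensen's inequality and Lemma 4. ∎

### A.6 Completing the proof

**Local sufficiency.** We first show that, at every internal node,
$$\mathbb E\|\pi_v-\bar\pi_v\|_1\le d^C\varepsilon_0^{1/16}. \tag{9}$$

In regimes (b) and (c), take $w$ to be a text leaf. Let $P$ be the transition matrix from $\sigma_v$ to $\sigma_w$. Multiplying determinants along the path gives $|\det P|\ge\beta^{S+2L}$. All singular values of $P$ are at most $\sqrt S$, so the smallest is at least $d^{-C}$. For $f=\mathbf 1_{\{s\}}$ we have $\Delta=((\pi_v-\bar\pi_v)^{\mathsf T}P)_s$. Applying Lemma 5 for each $s$ proves (9).

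In regime (a), label the states by $\{0,1\}$ and put $\chi=\operatorname{Var}(\mathbb E[\sigma\mid a'])$. There are two cases.

*Suppose $\chi<\varepsilon_0^{1/8}$.* We have
$$\rho(a,a')-1=\frac{(\mathbb E[\sigma\mid a]-\mathbb E\sigma)(\mathbb E[\sigma\mid a']-\mathbb E\sigma)}{\operatorname{Var}\sigma}.$$
So replacing $\rho_0$ by $1$ changes $R$ by at most $C\sqrt\chi\le C\varepsilon_0^{1/16}$. The preceding argument proves (9).

*Suppose $\chi\ge\varepsilon_0^{1/8}$.* Take $w$ to be the text root and $f(a')=\mathbb E[\sigma\mid a']$. Then $R=f(a')-\mathbb E[f(a')\mid a]$. Its conditional mean given $\sigma$ and all image variables is $(\chi/\operatorname{Var}\sigma)\,R_0$. Lemma 5 therefore gives the hypothesis of Proposition 1 with $\xi\le Cd\,\varepsilon_0^{1/4}/\chi$, and (9) follows.

**From local to global sufficiency.** The chain $\sigma_v\to x_v\to i_v\to q_v$ gives
$$I(\sigma_v;x_v\mid q_v)=I(\sigma_v;i_v\mid q_v)+I(\sigma_v;x_v\mid i_v)\le I(\sigma_v;i_v\mid q_v)+\sum_{u\text{ child of }v}I(\sigma_u;x_u\mid q_u).$$
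For the inequality, reveal the $x_u$ one at a time. Given $\sigma_u$, the pair $(x_u,q_u)$ is independent of $\sigma_v$ and of the other children's variables, so data processing bounds each increment.

Since $\int_0^1(1+\log z)^2dz=1$, Cauchy–Schwarz shows that the entropies of two laws $p,p'$ on $[S]$ differ by at most $\sqrt{S\|p-p'\|_1}$. Hence $I(\sigma_v;i_v\mid q_v)\le(S\,\mathbb E\|\pi_v-\bar\pi_v\|_1)^{1/2}$. Summing over the subtree and using (9),
$$I(\sigma_v;x_v\mid q_v)\le d^C\varepsilon_0^{1/32}. \tag{10}$$
The left side equals that of (2). Also $\operatorname{Suff}(a)=I(x;y\mid a)\le I(x;\sigma\mid a)$.

**Excess risk.** We have $\rho(x,y)=\sum_s\mathbb P(s\mid x)\mathbb P(s\mid y)/\mathbb P(s)$, and the same formula holds for $(a,a')$. By (M3),
$$|\log\rho(x,y)-\log\rho(a,a')|\le C\|\mathbb P(\sigma\mid x)-\mathbb P(\sigma\mid a)\|_1+C\|\mathbb P(\sigma\mid y)-\mathbb P(\sigma\mid a')\|_1.$$
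Integrating (5) and using Pinsker's inequality with (10) gives
$$\mathsf R_K(\log\rho(a,a'))-\mathsf R_K(\mathsf S_\star)\le d^C\varepsilon_0^{1/64}.$$
This holds in all three regimes, which justifies refitting in regime (b). Combining it with Lemma 2 and taking $C_1$ large proves (2) and (3). ∎

## Appendix B. Proof of Proposition 1

Here $\pi_v=\mathbb E[\sigma_v\mid i_v]$ and $\bar\pi_v=\mathbb E[\sigma_v\mid q_v]$ are scalars. Facts (M1)–(M3) hold for any tree encoder. Define
$$r_v=\mathbb E[R_0\mid i_v,q_v],\qquad D_v(q)=\mathbb E[R_0\mid\sigma_v=1,q_v=q]-\mathbb E[R_0\mid\sigma_v=0,q_v=q].$$
By (M1) and (M2), the hypothesis reads
$$\mathbb E\big|D_v(q_v)(\pi_v-\bar\pi_v)\big|\le\xi. \tag{11}$$
We will show that $D_v$ is close to a function bounded away from zero.

**The conditional residuals are small.** At the root, $\mathbb E[R_0\mid a]=0$. For an internal child $u$ of $v$, we have $\mathbb E[R_0\mid q_u]=\mathbb E[r_v\mid q_u]$. The hypothesis then gives $\mathbb E|r_u|\le\mathbb E|r_v|+\xi$. Thus $\mathbb E|r_v|\le L\xi$ at every internal node.

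**A recursion for $D_v$.** At the root, $D_v=1$. For an internal child $u$ of $v$, facts (M1) and (M2) give
$$\mathbb E[R_0\mid\sigma_u,\sigma_v,i_v,q_v]=r_v+D_v(q_v)(\sigma_v-\pi_v).$$
Multiply by $\sigma_u-\bar\pi_u$, condition on $q_u$, and divide by $\operatorname{Var}(\sigma_u\mid q_u)$. This yields
$$D_u(q_u)=\mathbb E[D_v(q_v)\,G_u\mid q_u]+\frac{\mathbb E[r_v(\sigma_u-\bar\pi_u)\mid q_u]}{\operatorname{Var}(\sigma_u\mid q_u)},\qquad G_u=\frac{\operatorname{Cov}(\sigma_v,\sigma_u\mid i_v)}{\operatorname{Var}(\sigma_u\mid q_u)}. \tag{12}$$

**The coefficient $G_u$ has a fixed sign.** By (M3), $\operatorname{Var}(\sigma_u\mid q_u)\ge1/C$. The joint law of $(\sigma_v,\sigma_u)$ given $i_v$ is proportional to $\alpha_s\,\psi_u(s,s')\,\alpha'_{s'}$, where the ratios $\alpha_0/\alpha_1$ and $\alpha'_0/\alpha'_1$ lie in $[\beta^m,\beta^{-m}]$. The covariance of two bits is the determinant of their joint law. Hence $G_u$ always has the sign of $\det\psi_u$, and $1/C\le|G_u|\le C$.

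**Conclusion.** Define $\hat D=1$ at the root, and $\hat D_u=\mathbb E[\hat D_vG_u\mid q_u]$ below it. By induction, each $\hat D_v$ has constant sign and $|\hat D_v|\ge C^{-L}$. By (12),
$$\mathbb E|D_u-\hat D_u|\le C\,\mathbb E|D_v-\hat D_v|+CL\xi,$$
so $\mathbb E|D_v-\hat D_v|\le L^2C^L\xi$. Combining this with (11) and $|\pi_v-\bar\pi_v|\le1$,
$$C^{-L}\,\mathbb E|\pi_v-\bar\pi_v|\le\xi+L^2C^L\xi.$$
Since $2^L\le d$, the proposition follows. ∎

## Appendix C. Proofs in Section 4.2

### C.1 Proof of Corollary 1

We use the following consequence of the convergence theorem for perturbed SGD in [JNGKJ21].

> Let $F:\mathbb R^p\to\mathbb R$ be bounded below, with an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. Suppose the gradient estimates are unbiased, with errors bounded in norm by $L_3$. For any $\epsilon',\delta>0$, there are a step size and a Gaussian noise level such that, with probability at least $1-\delta$, noisy SGD visits a point with $\|\nabla F\|\le\epsilon'$ and $\nabla^2F\succeq-\sqrt{L_2\epsilon'}\,I$. The number of steps is polynomial in $p,L_1,L_2,L_3,1/\epsilon',\log(1/\delta)$ and the initial value of $F-\inf F$.

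The data-dependent part of (1) is the mean of
$$\Phi=\ell_{\rm tot}+\frac{\Lambda Q}{2}\sum_{v\text{ internal}}\mathbf 1\{\text{pairs 1 and 2 have the same code at }v\}.$$
Let $\Pi$ be the product of the softmax probabilities of all sampled codes. Then $\nabla\Phi+\Phi\nabla\log\Pi$ is an unbiased estimate of the gradient of this part. The other two penalties are differentiated exactly.

The derivatives of orders one to three of $\tanh$, softmax and log-softmax are globally bounded, and $\Phi$ is bounded. Differentiating under the finite sum over codes therefore bounds $L_1,L_2,L_3$ by a polynomial in $d,K,Q$. The number of parameters is at most $Cd^2Q^{m+1}$. Finally, $F\ge0$, and its initial value is at most $\operatorname{poly}(d,K,Q)(1+r^2)$.

Take $\epsilon'=\min\{\zeta,\zeta^2/L_2\}$ and apply Theorem 1. ∎

### C.2 Proof of Proposition 2

At the zero parameter, all internal codes are uniform and independent of the data. So $\mathsf R_K=2\log K$, and each penalty is at its global minimum.

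Near this point, let $z$ and $z'$ be the values of $\|t-1\|_\infty$ at the two roots. Then
$$|\mathbb P(a,a')-\mathbb P(a)\mathbb P(a')|\le zz'/Q^2.$$
Bounding mutual information by the $\chi^2$-divergence gives $I(a;a')\le Cz^2z'^2$. The InfoNCE bound $\mathsf R_K(\mathsf S_0)\ge2\log K-2I(a;a')$ [OLV18] shows that the loss decreases by at most $Cz^2z'^2$.

On the other hand, $\phi(t)-\phi(1)\ge(t-1)^2/2$. So the softness penalty increases by at least a fixed positive multiple of $z^2+z'^2$. This quadratic increase dominates in a neighborhood of zero. ∎
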